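\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\PP}{\mathcal{P}[m_P,\sigma_P,m_Q,\sigma_Q]}

\begin{document}

\title{\huge A Short Proof of the Tight Lower Bound for the Hellinger Distance with Given Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two distinct means and two variances are prescribed, the squared Hellinger distance is smallest for a pair of probability measures carried by two common points. Nishiyama proved this with Lagrange multipliers and two limiting arguments. The inequality alone also follows from an earlier orthogonal-decomposition argument of Fleming. This note gives a simpler proof: write a constant as the sum of two affine functions, and apply the Cauchy--Schwarz inequality to each. We prove every part of Nishiyama's theorem, zero variances included, and obtain the uniqueness of the minimizer from the same estimate.
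\end{abstract}

\section{Introduction}

The Hellinger distance~\cite{hellinger} compares two probability measures through the square roots of their densities. As with other $f$-divergences, one may ask how small it can be when only the means and variances are known. The answer for the chi-squared divergence is the Hammersley--Chapman--Robbins bound~\cite{chapman}, and the answer for the relative entropy is due to Nishiyama and Sason~\cite{nishiyama-sason}. For the Hellinger distance, bounds that are not tight in general appear in~\cite{katsoulakis,dsh-variance}. Nishiyama~\cite{nishiyama} gave the tight bound together with a two-point pair attaining it. His proof solves a constrained minimization problem on $n$ points, controls the atoms that escape to infinity, and then approximates general measures by discrete ones.

The inequality in that theorem is equivalent to the classical form of Fleming's ``master inequality''~\cite[Appendix~I]{fleming}. Fleming's proof, which applies Bessel's inequality to two orthonormal pairs of functions, is the simplest earlier one that we know. Gr\"ubl and Ostermann~\cite{gruebl} recast it with orthogonal projections and found the cases of equality for bounded quantum observables.

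This note shows that the orthogonal decompositions can also be dropped. The bound follows, already in closed form, from the single line \eqref{eq:key} below. Two familiar ideas lie behind that line. The first is to split a constant under the integral $\int\sqrt{pq}\dmu$, as is done in two-point lower bounds in statistics (see, e.g.,~\cite{dsh-mad}) and, with centers at the means, in~\cite{fleming}. The second is to move the center away from the mean, as in the textbook proof of Cantelli's inequality. Our observation is that the right shift makes the plain Cauchy--Schwarz inequality tight. We also shorten the treatment of the two-point pair and of equal means. The proofs use no outside result other than the Cauchy--Schwarz inequality.

\section{Lower bound for the squared Hellinger distance}

\subsection{Preliminaries}

Throughout, $P$ and $Q$ are Borel probability measures on $\mathbb{R}$ with densities $p$ and $q$ relative to a common measure $\mu$, for instance $\mu=P+Q$.

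\begin{definition}
The {\em Bhattacharyya coefficient} and the {\em squared Hellinger distance} are
\begin{align}
\rho(P,Q):=\int\sqrt{pq}\dmu,\qquad
H^2(P,Q):=\frac12\int(\sqrt p-\sqrt q)^2\dmu=1-\rho(P,Q).
\end{align}
\end{definition}

\begin{definition}
For $t\in[0,1]$ write $\bar t:=1-t$. If $P$ and $Q$ give masses $(r,\bar r)$ and $(s,\bar s)$ to the same two points, then $H^2(P,Q)$ is the {\em binary squared Hellinger distance}
\begin{align}
h^2(r,s):=1-\sqrt{rs}-\sqrt{\bar r\bar s}.
\end{align}
\end{definition}

\begin{definition}
For real $m_P,m_Q$ and finite $\sigma_P,\sigma_Q\geq0$, the class $\PP$ consists of the pairs $(P,Q)$ with respective means $m_P,m_Q$ and variances $\sigma_P^2,\sigma_Q^2$. We abbreviate
\begin{align}
a:=m_P-m_Q,\qquad \sigma:=\sigma_P+\sigma_Q,\qquad L:=\sqrt{a^2+\sigma^2}.
\end{align}
\end{definition}

\subsection{Main results}

\begin{theorem}[Nishiyama~{\cite[Theorem~1]{nishiyama}}]\label{thm:main}
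Fix $m_P,\sigma_P,m_Q,\sigma_Q$.
\begin{enumerate}[a)]
\item Suppose that $m_P\neq m_Q$, and put
\begin{align}
\label{eq:bv}
b&:=\sigma_Q^2-\sigma_P^2, &
v&:=\frac{1}{2|a|}\sqrt{b^2+2a^2(\sigma_P^2+\sigma_Q^2)+a^4},\\
\label{eq:rs}
r&:=\frac12+\frac{b+a^2}{4av}, &
s&:=\frac12+\frac{b-a^2}{4av}.
\end{align}
Then $r,s\in[0,1]$, and every $(P,Q)\in\PP$ satisfies
\begin{align}\label{eq:main}
H^2(P,Q)\geq h^2(r,s)=1-\sqrt{1-\frac{a^2}{a^2+(\sigma_P+\sigma_Q)^2}}.
\end{align}

\item In the same setting, let $P^*$ and $Q^*$ give masses $(r,\bar r)$ and $(s,\bar s)$ to the points
\begin{align}\label{eq:u}
u_1:=m_P+2v\bar r,\qquad u_2:=m_P-2vr.
\end{align}
Then $(P^*,Q^*)$ belongs to $\PP$ and gives equality in \eqref{eq:main}. If $\sigma_P>0$, these points can be written as
\begin{align}\label{eq:u-old}
u_1=m_P+\sqrt{\frac{(1-r)\sigma_P^2}{r}},\qquad
u_2=m_P-\sqrt{\frac{r\sigma_P^2}{1-r}}.
\end{align}

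\item If $m_P=m_Q$, the infimum of $H^2(P,Q)$ over $\PP$ is $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Subsection~\ref{sec:proofs}.
\end{proof}

\begin{remark}
In~\cite{nishiyama} the two points are defined by \eqref{eq:u-old}. When $\sigma_P=0$, one of those fractions is $0/0$. The form \eqref{eq:u} covers this case as well.
\end{remark}

The proof also explains why two points occur: they are the roots of a quadratic equation forced by equality. This gives the following complement, which is not needed for Theorem~\ref{thm:main}. A counterpart for bounded observables is in~\cite[Propositions~2 and~3]{gruebl}.

\begin{proposition}\label{prop:unique}
If $m_P\neq m_Q$, then $(P^*,Q^*)$ is the only pair in $\PP$ that gives equality in \eqref{eq:main}.
\end{proposition}
\begin{proof}
The proof is given in Subsection~\ref{sec:proofs}.
\end{proof}

\subsection{Examples}

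\begin{enumerate}[1)]
\item The whole argument is visible for $(m_P,\sigma_P,m_Q,\sigma_Q)=(5,5,1,3)$. Since $20=(15-x)+(5+x)$, the Cauchy--Schwarz inequality gives
\begin{align}
20\,\rho(P,Q)\leq\Bigl(\int(15-x)^2p\dmu\Bigr)^{1/2}+\Bigl(\int(5+x)^2q\dmu\Bigr)^{1/2}
=\sqrt{125}+\sqrt{45},
\end{align}
that is, $\rho(P,Q)\leq2/\sqrt5$. The masses $(\frac12,\frac12)$ and $(\frac1{10},\frac9{10})$ at $(u_1,u_2)=(10,0)$ have the required moments and reach this value.

\item For $(m_P,\sigma_P,m_Q,\sigma_Q)=(1,0,0,1)$ we have $v=1$, $r=1$ and $s=\frac12$. Here \eqref{eq:u-old} leaves $u_2$ undefined, while \eqref{eq:u} gives $(u_1,u_2)=(1,-1)$. The minimum of $H^2$ is $1-1/\sqrt2$.
\end{enumerate}

\subsection{Proofs}\label{sec:proofs}

Two independent lemmas give the bound and its attainment.

\begin{lemma}\label{lem:bound}
If $a\neq0$ and $(P,Q)\in\PP$, then $\rho(P,Q)\leq\sigma/L$.
\end{lemma}
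\begin{proof}
The affine functions
\begin{align}\label{eq:phipsi}
\phi(x):=\sigma\sigma_P-a(x-m_P),\qquad \psi(x):=\sigma\sigma_Q+a(x-m_Q)
\end{align}
have the constant sum $\sigma^2+a^2=L^2$. Also $\int\phi^2p\dmu=\sigma^2\sigma_P^2+a^2\sigma_P^2=L^2\sigma_P^2$, and likewise $\int\psi^2q\dmu=L^2\sigma_Q^2$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:key}
L^2\rho(P,Q)=\int(\phi\sqrt p)\sqrt q\dmu+\int(\psi\sqrt q)\sqrt p\dmu
\leq L\sigma_P+L\sigma_Q=L\sigma.
\end{align}
Divide by $L^2>0$.
\end{proof}

\begin{lemma}\label{lem:binary}
If $a\neq0$, then $r,s\in[0,1]$, the pair $(P^*,Q^*)$ belongs to $\PP$, and $\rho(P^*,Q^*)=\sigma/L$.
\end{lemma}
\begin{proof}
By \eqref{eq:bv}, we have $v>0$ and $4a^2v^2=(b+a^2)^2+4a^2\sigma_P^2=(b-a^2)^2+4a^2\sigma_Q^2$. Since $t(1-t)=\frac14-(t-\frac12)^2$, the definitions \eqref{eq:rs} give
\begin{align}\label{eq:three}
4v^2r(1-r)=\sigma_P^2,\qquad 4v^2s(1-s)=\sigma_Q^2,\qquad 2v(r-s)=a.
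\end{align}
In particular $r,s\in[0,1]$. The measure with masses $(t,\bar t)$ at $(u_1,u_2)$ has mean $m_P+2v(t-r)$ and variance $4v^2t\bar t$. Taking $t=r$ and $t=s$ shows that $P^*$ and $Q^*$ have the prescribed moments.

From \eqref{eq:three} and the identity $(r-s)^2+r\bar r+s\bar s=r\bar s+\bar rs$, we get
\begin{align}
L^2=4v^2\Bigl((r-s)^2+\bigl(\sqrt{r\bar r}+\sqrt{s\bar s}\bigr)^2\Bigr)
=4v^2\bigl(\sqrt{r\bar s}+\sqrt{\bar rs}\bigr)^2.
\end{align}
Therefore, using $r+\bar r=s+\bar s=1$,
\begin{equation*}
L\,\rho(P^*,Q^*)=2v\bigl(\sqrt{r\bar s}+\sqrt{\bar rs}\bigr)\bigl(\sqrt{rs}+\sqrt{\bar r\bar s}\bigr)
=2v\bigl(\sqrt{r\bar r}+\sqrt{s\bar s}\bigr)=\sigma.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a\neq0$. The two lemmas give
\begin{align}
H^2(P,Q)\geq1-\frac{\sigma}{L}=H^2(P^*,Q^*)=h^2(r,s),
\end{align}
and $\sigma/L=\sqrt{1-a^2/L^2}$. If $\sigma_P>0$, then $0<r<1$ by \eqref{eq:three}, and substituting $\sigma_P^2=4v^2r\bar r$ turns \eqref{eq:u-old} into \eqref{eq:u}. This proves a) and b).

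For c), let $m:=m_P=m_Q$ and $0<\epsilon<1$. Let $Z$ equal $0$ with probability $1-\epsilon$, and $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each. It has mean $0$ and variance $1$, so the laws $P$ of $m+\sigma_PZ$ and $Q$ of $m+\sigma_QZ$ have the prescribed moments. Both give mass at least $1-\epsilon$ to $m$. Hence $\rho(P,Q)\geq1-\epsilon$ and $0\leq H^2(P,Q)\leq\epsilon$, with $\epsilon$ arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
If equality holds in \eqref{eq:key}, its two integrals equal $L\sigma_P$ and $L\sigma_Q$. Expanding the squares then gives
\begin{align}
\int\bigl(\phi\sqrt p-L\sigma_P\sqrt q\bigr)^2\dmu=0,\qquad
\int\bigl(\psi\sqrt q-L\sigma_Q\sqrt p\bigr)^2\dmu=0.
\end{align}
So for $(P+Q)$-almost every $x$, the nonzero vector $(\sqrt{p(x)},\sqrt{q(x)})$ solves two homogeneous linear equations. Their determinant must vanish:
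\begin{align}
\phi(x)\psi(x)-L^2\sigma_P\sigma_Q=0.
\end{align}
This quadratic has leading coefficient $-a^2\neq0$ and depends only on the prescribed moments. All minimizing pairs are therefore carried by one fixed set of at most two points. A probability measure on such a set is determined by its mean, so $(P,Q)=(P^*,Q^*)$.
\end{proof}

\begin{remark}[Comparison with Fleming's proof]
Fleming centers at the means, so that his starting identity is $a=(m_P-x)+(x-m_Q)$. The Cauchy--Schwarz inequality then gives only $|a|\rho\leq\sigma$, which is not tight. He recovers the loss by forming the orthonormal pairs $\{\sqrt p,\,(x-m_P)\sqrt p/\sigma_P\}$ and $\{\sqrt q,\,(x-m_Q)\sqrt q/\sigma_Q\}$ and applying Bessel's inequality to each. Projections play the same role in~\cite{gruebl}. The outcome is $|a|\rho\leq\sigma\sqrt{1-\rho^2}$, which is then solved for $\rho$.

Centering instead at $m_P+t\sigma_P$ and $m_Q-t\sigma_Q$ gives $(a+t\sigma)\rho\leq\sigma\sqrt{1+t^2}$ directly. The functions \eqref{eq:phipsi} correspond to $t=\sigma/a$, where there is no loss to recover. This removes both the orthogonal decompositions and the implicit inequality.
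\end{remark}

\section{Open problems}

Nishiyama~\cite{nishiyama} asked which $f$-divergences, and in particular which $\alpha$-divergences, are minimized by the two-point pair. He treated the $\alpha$-divergences in~\cite{nishiyama-alpha}. The method of Lemma~\ref{lem:bound} does not extend to them as it stands. For $0<\alpha<1$, applying H\"older's inequality to the same splitting of $\int p^\alpha q^{1-\alpha}\dmu$ calls for moments of orders $1/\alpha$ and $1/(1-\alpha)$. Variances control both only when $\alpha=\frac12$.

\begin{problem}
For $0<\alpha<1$ with $\alpha\neq\frac12$, is there an explicit replacement for \eqref{eq:phipsi} that yields the tight bound in a single estimate like \eqref{eq:key}?
\end{problem}

\end{document}
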